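# COMPLETE LOOKAHEAD MASKS HAVE NO BOTTLENECKS ON FOLD-CLOSED CONSTRAINT FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sampler that edits a parent sequence under a feasibility mask can fail in two ways: legal designs may be unreachable, or they may lie behind a bottleneck. We show that excluding the first failure excludes the second on every family of constraints closed under a recombination operation called folding. One such family consists of all band constraints on a fixed list of additive traits, over all libraries. A mask with $k-1$ steps of lookahead reaches every feasible design throughout the family if and only if, throughout the family and for every additive reward, the Metropolis walk that edits at most $k$ positions has relaxation time at most its number of proposals. This bound is sharp up to a factor of two. It follows from a Poincaré inequality that holds for every distribution on sequences. The same inequality proves the Mihail–Vazirani bound, edge expansion at least one, for the convex hull of the 0/1 solutions of any system of linear equations. A second theorem replaces lookahead by padding. Suppose each substitution moves the trait vector by at most one in Euclidean norm, and relax each of $m$ bands on length-$L$ sequences by $O(\sqrt{\log mL})$. Over $v$ tokens, the single-substitution walk watched on the original feasible set then has relaxation time $O(vL^4\theta)$, where $\theta$ is the factor by which padding increases the total additive reward.

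## 1 INTRODUCTION

A directed evolution campaign needs candidates that can be built, drawn in proportion to their predicted value. EvoGFN (Anonymous, 2027) secures the first requirement by masking illegal substitutions. Its support study shows what this costs when one constraint couples all positions. Under a band on an additive trait, the local mask reaches 18 of 39,753 feasible designs, while one step of lookahead reaches 39,748. That paper proves that no polynomial mask is sound and complete for all bands unless P = NP, and it leaves sampling in this regime open.

Recovering the support would seem to be the easier half of the problem. From any independent set of a graph, a local mask reaches every other one, by deleting vertices and then adding them. Yet sampling independent sets is hard unless NP = RP (Sly, 2010). In general, a construction order for every design says little about how much probability can travel along those orders.

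We ask when it says enough, and find that closure under *folding* suffices. To fold a distribution, draw two designs, reveal the two tokens at each position, and hide which design carried which. On average this keeps at least half the variance of any function, and it exactly halves the chance that two draws disagree at a given position. Repeated folding therefore reduces any distribution to pairs of designs, with no loss in the ratio of these two quantities. On a fold-closed family these pairs are themselves feasible sets. A mask that is complete on the family must be able to cross each of them.

We state the resulting inequality for arbitrary distributions (§3.1). On fold-closed families it makes completeness of a lookahead mask equivalent to a sharp spectral gap (§3.2). For a fixed number of integer traits with bounded weights, the required depth is independent of sequence length (§3.3). For linear equations it gives optimal expansion of the solution polytope (§3.4). Where the required depth is large, a separate argument gives a Poincaré inequality for a padded local mask under any convex constraint, at a cost proportional to the total reward of the padded set (§3.5).

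## 2 MASKS, WALKS AND FOLDS

**Designs and rewards.** A design is a sequence $x\in\mathcal V^L$, with $|\mathcal V|=v\ge2$. A *library* is a product $\prod_p\mathcal V_p$ of nonempty subsets of $\mathcal V$. An *additive reward* is a function $\pi(x)=\exp\sum_p f_p(x_p)$. A *trait map* is a function $W(x)=\sum_p w(p,x_p)$, with values in $\mathbb R^d$ unless stated otherwise. A mutation budget is a constraint on one further trait, so we do not treat it separately.

**Lookahead masks.** Construction starts at a parent in the feasible set $F$, edits each position at most once, and stops only in $F$. The *depth-$r$ mask* admits a substitution if at most $r$ further substitutions of untouched positions lead into $F$. It is *complete on $F$* if it reaches all of $F$ from every parent in $F$.

**The walk.** Each design has
$$N_k=\sum_{j=1}^k\binom Lj(v-1)^j$$
others within Hamming distance $k$. The *radius-$k$ walk* for a distribution $\mu$ proposes one of them, $y$, uniformly. It moves from $x$ to $y$ with probability $\min\{1,\mu(y)/\mu(x)\}$. It thus reroots after each accepted proposal and never leaves the support of $\mu$. Its Dirichlet form is
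$$\frac1{N_k}\sum_{d_H(x,y)\le k}\min\{\mu(x),\mu(y)\}\,(f(x)-f(y))^2. \tag{1}$$
Sums over pairs of designs are always over unordered pairs. The *spectral gap* $\gamma$ is the least ratio of the Dirichlet form to $\operatorname{Var}_\mu f$, and $1/\gamma$ is the relaxation time. From a parent $a$, the lazy walk is within $\varepsilon$ of $\mu$ in total variation after $\lceil2\gamma^{-1}\ln(1/(\varepsilon\mu(a)))\rceil$ steps.

**Folds.** The *pool* $s$ of two designs $x,y$ is the list of unordered pairs $\{x_p,y_p\}$. A *recombinant* $z$ takes one token from each pair, and its *complement* $z^s$ takes the other. The folds of a set and of a distribution live on the recombinants of $s$:
$$F_s=\{z: z\in F,\ z^s\in F\},\qquad \mu_s(z)\propto\mu(z)\,\mu(z^s).$$
We use only nonempty folds. A family of sets is *fold-closed* if it contains every fold of each member.

The sum $W(z)+W(z^s)$ depends only on $s$. Calling it $W(s)$, we obtain two examples.

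- *Band systems.* Fix $W$ and take all sets $\{x\in\Lambda:W(x)\in K\}$, where $\Lambda$ is a library and $K$ is a product of intervals, possibly unbounded or single points. Folding shrinks $\Lambda$ and replaces $K$ by $K\cap(W(s)-K)$.
- *Conservation laws.* Fix $W$ with values in any abelian group, fix $b$, and take the sets $\{x\in\Lambda:W(x)=b\}$ over all libraries. A nonempty fold has $W(s)=2b$, so folding only shrinks $\Lambda$.

**Locked pairs.** Let $\mathcal D(\mu)$ be the smallest set of distributions that contains $\mu$ and is closed under folds and limits. A *locked pair* of $\mu$ is a two-element set that is the support of a member of $\mathcal D(\mu)$.

## 3 RESULTS

### 3.1 Every distribution mixes along its locked pairs

**Theorem 1 (Folding inequality).** *For every distribution $\mu$ on $\mathcal V^L$ there are symmetric weights $c(x,y)\ge0$, supported on its locked pairs, such that for every real function $f$, design $x$ and position $p$,*
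$$\operatorname{Var}_\mu f\le\sum_{\{x,y\}}c(x,y)\,(f(x)-f(y))^2, \tag{2}$$
$$\sum_{y:\,y_p\ne x_p}c(x,y)\le\mu(x)\,\mu\{y:y_p\ne x_p\}. \tag{3}$$

Two consequences of (3) are
$$c(x,y)\le\min\{\mu(x),\mu(y)\},\qquad \sum_y c(x,y)\le L\mu(x). \tag{4}$$
The transition probabilities $c(x,y)/(L\mu(x))$ therefore define a reversible chain that moves only along locked pairs and has gap at least $1/L$. This is the gap of single-site resampling for independent positions. The proof is in Appendix B.

### 3.2 Completeness is equivalent to mixing

**Theorem 2.** *Let $\mathcal F$ be a fold-closed family of subsets of $\mathcal V^L$, and let $k\ge1$. The following are equivalent.*

*(i) The two designs of every two-element member of $\mathcal F$ differ in at most $k$ positions.*

*(ii) The depth-$(k-1)$ mask is complete on every member of $\mathcal F$.*

*(iii) For every $F\in\mathcal F$ with $|F|\ge2$ and every additive reward $\pi$, the radius-$k$ walk for $\mu\propto\pi\mathbf 1_F$ has gap at least $1/N_k$.*

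At each radius, then, either some member of the family is disconnected or every member has gap at least $1/N_k$. For fixed $k$ the relaxation time is polynomial in $L$ and $v$, whatever the number of traits, the size of their weights or the strength of the reward. The bound is sharp up to a factor of two: the uniform distribution on two designs within distance $k$ has gap $2/N_k$.

### 3.3 Integer bands and nonlinear rewards

Theorem 1 also covers rewards that pass each trait through a log-concave response. Band indicators and sigmoids are examples.

**Corollary 1.** *Let $W$ take values in $\mathbb Z^d$, with each substitution changing each trait by at most an integer $\Delta\ge1$. Put $k=(2d\Delta+1)^d$.*

*(a) The depth-$(k-1)$ mask is complete on every band system for $W$.*

*(b) Let $\pi$ be additive, let $g_1,\dots,g_d\ge0$ be log-concave, and let $\mu\propto\pi\prod_jg_j(W_j)$ be a distribution on a library. Its radius-$k$ walk has gap at least $1/N_k$.*

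For one band the radius is $2\Delta+1$, which is optimal to within two. To see this, let $\Delta\ge2$ and take $\Delta-1$ binary positions of weight $\Delta$ and $\Delta$ positions of weight $1-\Delta$. Exactly two designs have total zero, and they are $2\Delta-1$ apart.

### 3.4 Conservation laws give expanding polytopes

Mihail and Vazirani conjectured that the graph of every 0/1 polytope has edge expansion at least one (Mihail, 1992; Kaibel, 2004). We obtain this bound whenever the vertices are the 0/1 solutions of a system of equations.

**Corollary 2.** *Let $F=\{x\in\{0,1\}^L:\sum_px_pw_p=b\}$, where $w_p$ and $b$ lie in any abelian group, and suppose $|F|\ge2$. The graph of $\operatorname{conv}F$ has second Laplacian eigenvalue at least $2$. Every $S\subset F$ with $|S|\le|F|/2$ has at least $|S|$ outgoing edges and at least $|S|/(2L)$ outside neighbours.*

The cube attains the first two bounds. No bound on the coefficients or the number of equations is needed, and the linear relaxation need not be integral. Appendix C proves Theorem 2 and both corollaries.

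### 3.5 Padding in place of lookahead

With real weights or many traits, the radius in Theorem 2 can be as large as $L$. We then keep single substitutions and let intermediate designs violate the constraint slightly.

Scale the traits so that $|w(p,t)-w(p,t')|_2\le1$ for all $p,t,t'$. Fix unit vectors $n_1,\dots,n_m\in\mathbb R^d$ and put
$$\|e\|=\max_j|\langle n_j,e\rangle|,\qquad \rho=1+30\sqrt{\ln(8mL^2)}.$$
For bands, the $n_j$ are the coordinate vectors. Write $|R|=\sum_xR(x)$ for a nonnegative function $R$.

**Theorem 3 (Padded Poincaré inequality).** *Let $\pi$ be additive and $g:\mathbb R^d\to[0,\infty)$ log-concave. Suppose $R=\pi\,g(W)$ is not identically zero, and put $\mu=R/|R|$. Let $H(x)\ge\pi(x)\,g(W(x)+e)$ for all $x$ and all $\|e\|\le\rho$, and put $\theta=|H|/|R|$. Then every $f:\mathcal V^L\to\mathbb R$ satisfies*
$$|R|\operatorname{Var}_\mu f\le256\,L^3\,\theta\sum_{d_H(x,y)=1}\min\{H(x),H(y)\}\,(f(x)-f(y))^2. \tag{5}$$

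**Corollary 3.** *Keep this scaling, and let $\pi$ be additive.*

*(a) Let $K$ be convex and $F=\{x:W(x)\in K\}$ nonempty. Let $F^+$ consist of the designs with $W(x)+e\in K$ for some $\|e\|\le\rho$, and put $\theta=\pi(F^+)/\pi(F)$. Run the radius-one walk for $\pi$ on $F^+$ and record its visits to $F$. The recorded chain has stationary law proportional to $\pi\mathbf 1_F$ and gap at least $1/(256vL^4\theta)$. In stationarity, visits are at most $\theta$ steps apart on average.*

*(b) If $\ln g$ is concave and $\kappa$-Lipschitz for $\|\cdot\|$, the radius-one walk for $\mu\propto\pi\,g(W)$ has gap at least $e^{-2\kappa\rho}/(256vL^4)$.*

Part (b) applies to a penalty of slope $\kappa$ on the worst band violation. For polynomially many bands its relaxation time is polynomial whenever $\kappa=O(\sqrt{\log L})$.

Taking the $n_j$ to be a $\frac12$-net of the sphere, with $m\le5^d$, gives Euclidean padding $O(\sqrt{d+\log L})$. For $\log L\le d\le L$ this order is needed even for connectivity. Take $d$ even, binary tokens, $W(x)=(x_1,\dots,x_d)$, and let $K$ be the segment from the all-zeros to the all-ones vector. Any path between its ends passes a trait vector with $d/2$ ones, which is at distance $\sqrt d/2$ from $K$. The proofs of Theorem 3 and Corollary 3 are in Appendix D.

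## 4 DISCUSSION

On a fold-closed family, a support audit is also a mixing guarantee. The only obstruction at a given radius is a member made of two distant designs. The resulting sampler needs no training and only evaluates the predicate and the reward.

The results have three limits. First, Theorem 2 requires completeness throughout the family. For bands this includes narrower bands and smaller libraries, so an audit of one instance is not enough. Second, we do not claim that the weights in Theorem 1 can be computed efficiently. Corollary 2 is a structural statement, and the explicit walk pays $N_k$. Third, $\theta$ can be exponentially large, in which case Corollary 3(a) gives no efficient sampler. None of the results therefore conflicts with the hardness theorem of Anonymous (2027).

The proof of Theorem 3 needs routes chosen online, one position at a time. We do not know whether the padding that merely guarantees connectivity always gives an inequality of the form (5).

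## REPRODUCIBILITY STATEMENT

There are no experiments. Beyond standard facts about finite reversible chains, the proofs use two published results, the Steinitz lemma and online vector balancing. Both are stated where they are used. Theorems 1 and 2 and Corollary 2 use neither.

## A RELATED WORK

### A.1 Folding and canonical paths

Folding comes from the study of correlation inequalities (Reimer, 2000; van den Berg & Gandolfi, 2013). Gandolfi (2018) iterates it and passes to limits. Tracking variance along a random decomposition of a measure is the localization viewpoint of Chen & Eldan (2022).

The complementary recombinant is the encoding used in the canonical paths of Jerrum & Sinclair (1989), which McQuillan (2013) develops for windable functions. Those arguments fold once and need explicit paths inside the fold. Theorem 1 folds again and needs no paths.

### A.2 Polytopes and Markov bases

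Edge expansion at least one is known for matching, order-ideal and stable-set polytopes (Mihail, 1992; Kaibel, 2004) and for matroid base polytopes (Anari et al., 2019). Kaibel's result is the closest to Corollary 2. In our terms, it asks that each first fold be an affine cube. We allow the folds of an arbitrary system of equations. Adjacency on such polytopes was studied by Matsui & Tamura (1995). General 0/1 polytopes can have very poor vertex expansion (Kwok et al., 2022), so the last bound in Corollary 2 does not extend to them.

Markov bases (Diaconis & Sturmfels, 1998) supply moves that connect the solutions of linear equations, but their definition gives no mixing rate. The bound $(2d\Delta+1)^d$ on indecomposable moves is due to Eisenbrand et al. (2018), whose short argument we repeat.

### A.3 Convex constraints and vector balancing

Morris & Sinclair (2004) use balanced orderings to prove polynomial mixing for a fixed number of knapsack constraints, with an exponent that grows with that number. They need no padding. Barvinok (2021) treats smoothed sparse systems in quasi-polynomial time. For quadratic energies, Mikulincer & Sohn (2025) handle one large negative eigenvalue, and Guo et al. (2026) connect Ising dynamics with vector balancing.

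Position-by-position couplings underlie the discrete Prékopa–Leindler inequalities of Gozlan et al. (2021), and Halikias et al. (2019) treat triangular recombination rules. Lemma 3 belongs to this line. It provides one coupling for all online rules over any alphabet, with a square-root moment that can be summed along a route. Our routes combine Kulkarni et al. (2024) with the bitwise rounding of Lovász et al. (1986). Aden-Ali (2026) gives an efficient balancing algorithm, and Russo & Wei (2026) also turn online signs into online orderings.

### A.4 Position of this work

The folding operation, the complement encoding and the balancing results are borrowed. Our contributions are the lossless inequality of Theorem 1, its consequences for masks and polytopes, and the conversion of online routes into a Poincaré inequality in Theorem 3.

## B THE FOLDING INEQUALITY

### B.1 One fold

For a distribution $\nu$, let $q(s)$ be the probability that two independent draws have pool $s$. Put
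$$b_\nu(x,p)=\nu(x)\,\nu\{y:y_p\ne x_p\}.$$

**Lemma 1.** *For every $\nu$ and $f$,*
$$\operatorname{Var}_\nu f\le\sum_s2q(s)\operatorname{Var}_{\nu_s}f,\qquad b_\nu=\sum_s2q(s)\,b_{\nu_s}.$$

*Proof.* Let $X,Y$ be independent with law $\nu$. Given their pool $s$, both have law $\nu_s$, so
$$\mathbb E[(f(X)-f(Y))^2\mid s]\le4\operatorname{Var}_{\nu_s}f.$$
The unconditional expectation is $2\operatorname{Var}_\nu f$, which gives the inequality.

For the identity, let $s$ be the pool of $x$ and $y$. Then $q(s)\nu_s(x)=\nu(x)\nu(y)$. Since $\nu_s$ is invariant under complementation, $\nu_s\{z:z_p\ne x_p\}$ equals $\frac12$ if $y_p\ne x_p$ and $0$ otherwise. For fixed $x$, the designs $y$ correspond bijectively to the pools of which $x$ is a recombinant. Summing over $y$ gives the identity. □

### B.2 Repeated folding

*Proof of Theorem 1.* For weights $c$, write $\mathcal E_c(f)$ for the right side of (2) and $\ell_c(x,p)$ for the left side of (3). Both are linear in $c$. Call $\nu\in\mathcal D(\mu)$ *good* if some $c\ge0$, supported on the locked pairs of $\mu$, satisfies $\operatorname{Var}_\nu\le\mathcal E_c$ and $\ell_c\le b_\nu$. We show that every $\nu\in\mathcal D(\mu)$ is good, by induction on the size $n$ of its support.

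If $n=1$, take $c=0$. If the support is $\{x,y\}$, this pair is locked, and $c(x,y)=\nu(x)\nu(y)$ gives equality in both conditions.

Let $n\ge3$. The support of every fold lies in that of $\nu$. If the two supports are equal, the pool must list at each position exactly the tokens that occur there in the support of $\nu$. Hence at most one pool $s^*$ preserves the support. All other folds are good by induction, with weights $c_s$. If there is no such $s^*$, Lemma 1 shows that $c=\sum_s2q(s)c_s$ works.

Otherwise put $\nu_0=\nu$ and $\nu_{j+1}=(\nu_j)_{s^*}$. These distributions share one support, so all their folds at other pools are good. Let $q_j$ be the probability of $s^*$ under two draws from $\nu_j$, and let $\lambda_j=\prod_{i<j}2q_i$. Applying Lemma 1 to $\nu_0,\dots,\nu_{j-1}$ in turn gives weights $c_j\ge0$ on locked pairs with
$$\operatorname{Var}_\nu\le\mathcal E_{c_j}+\lambda_j\operatorname{Var}_{\nu_j},\qquad \ell_{c_j}+\lambda_jb_{\nu_j}\le b_\nu. \tag{6}$$

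For $j\ge1$, the law $\nu_j$ is invariant under complementation in $s^*$, which fixes no design. Therefore
$$\nu_{j+1}\propto\nu_j^2,\qquad q_j=\sum_x\nu_j(x)^2\le\max_x\nu_j(x)\le\tfrac12.$$
It follows that $\lambda_j$ converges to a finite $\lambda$. It also follows that $\nu_j$ converges to the uniform law $\nu_\infty$ on the set $T$ of maximisers of $\nu_1$. Here $|T|\ge2$, $q_j\to1/|T|$ and $\nu_\infty\in\mathcal D(\mu)$.

By (6) the $c_j$ are bounded. Passing to a convergent subsequence gives (6) with $c_\infty$, $\lambda$ and $\nu_\infty$. If $|T|>2$, then $\lambda=0$ and $c_\infty$ works. If $|T|=2$, then $\nu_\infty$ is good by the case $n=2$, and we add $\lambda$ times its weights to $c_\infty$. □

## C MASKS, BANDS AND POLYTOPES

### C.1 The equivalence

*Proof of Theorem 2.* *(i) implies (iii).* Let $\mu\propto\pi\mathbf 1_F$. The product $\pi(z)\pi(z^s)$ does not depend on $z$, so $\mu_s$ is uniform on $F_s$. Further folds are uniform on iterated folds of $F$. There are finitely many of these, so limits add nothing. Every locked pair is therefore a member of $\mathcal F$, and its designs are within distance $k$. Now combine (1), (2) and (4).

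*(iii) implies (ii).* Let $a\ne x$ lie in $F\in\mathcal F$, and let $s$ be their pool. Then $F_s\in\mathcal F$ contains both. The radius-$k$ walk on $F_s$ is irreducible, so some $z\in F_s$ has $1\le d_H(a,z)\le k$. As a recombinant of $a$ and $x$, it is obtained by making at most $k$ of the substitutions that lead to $x$. The depth-$(k-1)$ mask admits each of them, with $z$ as witness. The positions where $z$ and $x$ still differ are untouched, so we repeat the argument from $z$ until we reach $x$.

*(ii) implies (i).* Suppose $F=\{a,x\}\in\mathcal F$ with $d_H(a,x)>k$. A first move from $a$ is admitted only if some feasible design lies at distance between $1$ and $k$ from $a$. There is none, so the mask is incomplete. □

### C.2 Locked pairs under log-concave responses

Call a recombinant $z$ of $x,y$ *intermediate* if $W_j(z)$ lies weakly between $W_j(x)$ and $W_j(y)$ for every $j$.

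**Lemma 2.** *For $\mu$ as in Corollary 1(b), a locked pair $\{x,y\}$ has no intermediate recombinant other than $x$ and $y$.*

*Proof.* Consider the property that
$$\nu(z)\nu(\bar z)\ge\nu(x)\nu(y) \tag{7}$$
for all $x,y$ and every intermediate recombinant $z$ with complement $\bar z$.

It holds for $\mu$. Libraries are closed under recombination, and the additive factors on the two sides agree. The numbers $W_j(z)$ and $W_j(\bar z)$ lie between $W_j(x)$ and $W_j(y)$ and have the same sum, so log-concavity gives the inequality for each $g_j$.

The property passes to limits. It also passes to a fold $\nu_s$. We may assume that $x$ and $y$ are recombinants of $s$, since otherwise the right side vanishes. Because $W(z^s)=W(s)-W(z)$, the design $z^s$ is an intermediate recombinant of $x^s,y^s$, with complement $\bar z^{\,s}$. Multiplying the two instances of (7) gives (7) for $\nu_s$.

So (7) holds throughout $\mathcal D(\mu)$. A member whose support contains $x$ and $y$ then contains all their intermediate recombinants. □

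*Proof of Corollary 1.* The Steinitz lemma (Grinberg & Sevast'yanov, 1980) states that, in any norm on $\mathbb R^d$, vectors of norm at most $\Delta$ that sum to zero can be ordered with all partial sums of norm at most $d\Delta$. In a minimal zero-sum list, the nonempty partial sums are distinct. A minimal zero-sum list of integer vectors of maximum norm at most $\Delta$ therefore has at most $k=(2d\Delta+1)^d$ entries.

Suppose $d_H(x,y)>k$. List the vectors $w(p,y_p)-w(p,x_p)$ over the positions where $x$ and $y$ differ, and let $U$ be their sum. For each $j$, append $|U_j|$ copies of the $j$th coordinate vector with sign opposite to $U_j$. Split the resulting zero-sum list into minimal zero-sum lists.

Choose one whose set $P$ of positions is nonempty. Then $|P|\le k$, and the $j$th coordinate of the sum over $P$ lies between $0$ and $U_j$. Taking $y$ on $P$ and $x$ elsewhere gives an intermediate recombinant different from both. By Lemma 2, $\{x,y\}$ is not locked.

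Part (b) now follows from (1), (2) and (4). Taking each $g_j$ to be the indicator of an interval gives condition (iii) of Theorem 2 for band systems, and hence part (a). □

### C.3 Expansion

*Proof of Corollary 2.* Let $\mu$ be uniform on $F$. As noted in §2, every iterated fold of $F$ is the intersection of $F$ with a face of the cube. A locked pair is thus the vertex set of a face of $\operatorname{conv}F$, so it is an edge.

For a locked pair choose $p$ with $x_p\ne y_p$. The probabilities $\mu\{z:z_p\ne x_p\}$ and $\mu\{z:z_p\ne y_p\}$ sum to one. Applying (3) at the endpoint with the smaller probability gives $c(x,y)\le1/(2|F|)$. By (2),
$$2|F|\operatorname{Var}_\mu f\le\sum_{\text{edges}}(f(x)-f(y))^2,$$
which is the eigenvalue bound. For $f=\mathbf 1_S$ the left side is $2|S|(1-|S|/|F|)\ge|S|$.

Finally, let $\partial S$ be the set of outside neighbours of $S$. By (2) and (4),
$$\tfrac12\mu(S)\le\operatorname{Var}_\mu\mathbf 1_S\le\sum_{y\in\partial S}\sum_xc(x,y)\le L\,\mu(\partial S).\qquad\square$$

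## D THE PADDED MASK

### D.1 One coupling for all online rules

An *online rule* maps $(x,y)$ to a recombinant $z$ in such a way that $z_p$ depends only on $x_1,\dots,x_p$ and $y_1,\dots,y_p$. We write $\bar z$ for the complement.

**Lemma 3.** *Let $A,B\ge0$ be nonzero functions on $\mathcal V^L$. There is a random pair $(X,Y)$ with $A(X)B(Y)>0$ such that, for every online rule and all functions $\alpha,\beta\ge0$,*
$$\mathbb E\sqrt{\frac{\alpha(Z)\,\beta(\bar Z)}{A(X)\,B(Y)}}\le\sqrt{\frac{|\alpha|\,|\beta|}{|A|\,|B|}}.$$

*Proof.* Extend each function to prefixes by summing over completions. We draw $(X,Y)$ one position at a time. Given the prefixes before $p$, put
$$\sigma_t=\frac{A(X_{<p}t)}{A(X_{<p})},\qquad \tau_t=\frac{B(Y_{<p}t)}{B(Y_{<p})},$$
and discard tokens at which both vanish. Let
$$r_t=|\sigma_t-\tau_t|,\qquad \eta_t=\frac{r_t}{\max\{\sigma_t,\tau_t\}},\qquad \delta=\frac12\sum_tr_t.$$
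Draw $(X_p,Y_p)=(t,t)$ with probability $\min\{\sigma_t,\tau_t\}$. When $\sigma_t>\tau_t$ and $\tau_u>\sigma_u$, draw $(t,u)$ with probability $r_tr_u/\delta$.

Call two tokens of the latter kind *opposite*, in either order. For opposite tokens put $\omega_{tu}=\eta_tr_u/\delta$, so that $\sum_u\omega_{tu}=\eta_t$. The probability of a drawn pair $(t,u)$, divided by $\sqrt{\sigma_t\tau_u}$, equals $\sqrt{1-\eta_t}$ if $t=u$ and $\sqrt{\omega_{tu}\omega_{ut}}$ otherwise.

Given the prefixes, an online rule orders each opposite pair as $(Z_p,\bar Z_p)$. Let $O$ be the set of these ordered pairs, and put
$$\lambda_t=\sum_{u:(t,u)\in O}\omega_{tu},\qquad \lambda'_t=\sum_{u:(u,t)\in O}\omega_{tu}.$$
Then $\lambda_t+\lambda'_t=\eta_t\le1$, so $1-\eta_t\le(1-\lambda_t)(1-\lambda'_t)$. For any $a,b\ge0$ on $\mathcal V$, conditionally on the prefixes,
$$\mathbb E\sqrt{\frac{a_{Z_p}b_{\bar Z_p}}{\sigma_{X_p}\tau_{Y_p}}}\le\sum_t\sqrt{(1-\lambda_t)a_t}\sqrt{(1-\lambda'_t)b_t}+\sum_{(t,u)\in O}\sqrt{\omega_{tu}a_t}\sqrt{\omega_{ut}b_u}\le\sqrt{|a|\,|b|}.$$
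The last step is Cauchy–Schwarz, since each $a_t$ and each $b_t$ receives total coefficient at most one.

Take $a_t=\alpha(Z_{<p}t)$ and $b_t=\beta(\bar Z_{<p}t)$. The inequality then says that
$$\sqrt{\frac{\alpha(Z_{\le p})\,\beta(\bar Z_{\le p})}{A(X_{\le p})\,B(Y_{\le p})}}$$
is a supermartingale. Compare $p=L$ with $p=0$. □

### D.2 Online routes

A random vector $E$ is *$C$-subgaussian* if $\mathbb E\exp(\langle E,n\rangle^2/C^2)\le2$ for every unit vector $n$. The least such $C$ is a norm. We use Theorem 1 of Kulkarni et al. (2024):

> There is a randomised online algorithm that, for any fixed sequence of vectors of Euclidean norm at most one, assigns a sign to each as it arrives, so that every signed prefix sum is 10-subgaussian.

Let $M=2^r$ satisfy $L\le M<2L$.

**Lemma 4.** *There is a random sequence of $ML+1$ online rules that maps every $(x,y)$ to a route from $x$ to $y$. The route makes $M$ sweeps through the positions, and step $p$ of a sweep changes at most position $p$. For each fixed $(x,y)$, with probability at least $\frac12$, every state $z$ on the route satisfies*
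$$H(z)H(\bar z)\ge R(x)R(y). \tag{8}$$

*Proof.* Put $u_p=w(p,y_p)-w(p,x_p)$. For each $j\in\{0,\dots,M\}$ we round the value $j/M$ at position $p$ to a bit $b^j_p$, using independent copies $1,\dots,r$ of the balancing algorithm.

Process the levels $i=r,\dots,1$ in that order. If the current value is an odd multiple of $2^{-i}$, feed $u_p$ to copy $i$ and add $2^{-i}$ times the returned sign to the value. Otherwise feed zero and leave the value unchanged. The value stays in $[0,1]$ and ends as an integer. In particular $b^0\equiv0$ and $b^M\equiv1$. Once the random seeds are fixed, $b^j_p$ depends only on $u_1,\dots,u_p$.

The input to each copy is independent of its own seed. Since $\sum_i2^{-i}\le1$, each error
$$E^j_q=\sum_{p\le q}(b^j_p-j/M)\,u_p$$
is 10-subgaussian.

The route starts at $x$. For $0\le j<M$, the state after step $q$ of sweep $j$ uses the bits $b^{j+1}_p$ for $p\le q$ and $b^j_p$ for $p>q$. It takes $y_p$ where the bit is one and $x_p$ elsewhere. With $h=j/M$,
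$$W(z)=(1-h)W(x)+hW(y)+e,\qquad W(\bar z)=hW(x)+(1-h)W(y)-e,$$
where
$$e=E^{j+1}_q-E^j_q+E^j_L+\frac1M\sum_{p\le q}u_p.$$
The first three terms together are 30-subgaussian, and the last has Euclidean norm at most one. Hence $|\langle n_i,e\rangle|>\rho$ has probability at most $2/(8mL^2)$ for each of the $m$ directions.

There are fewer than $2L^2$ steps, so with probability at least $\frac12$ we have $\|e\|\le\rho$ throughout. On this event, (8) follows from the hypothesis on $H$, the log-concavity of $g$, and the identity $\pi(z)\pi(\bar z)=\pi(x)\pi(y)$. □

### D.3 From routes to variance

*Proof of Theorem 3.* Subtract a $\mu$-median from $f$. Let $D$ be the sum on the right of (5), and let $D_p$ be its part over pairs that differ at position $p$. Assign each term of $D_p$ to the endpoint with smaller $H$, breaking ties in a fixed way. Let $\alpha_p(z)$ be the total assigned to $z$, so that $|\alpha_p|=D_p$.

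Put $A=Rf_+^2$ and $B=R\,\mathbf 1_{\{f\le0\}}$. Then $|B|\ge|R|/2$. We bound $|A|$, and may assume it is positive. Draw $(X,Y)$ by Lemma 3, and independently draw the rules of Lemma 4. With probability at least $\frac12$, (8) holds along the whole route.

On this event, consider a step that changes position $p$. Let $Z$ be its assigned endpoint and $Z'$ the other. Then
$$(f(Z)-f(Z'))^2R(X)R(Y)\le\alpha_p(Z)\,H(\bar Z).$$
Also $f_+(X)\le f(X)-f(Y)$, which is at most the sum of the absolute changes of $f$ along the route. Hence
$$1\le\sum_{\text{steps}}\ \sum_{\text{ends }Z}\sqrt{\frac{\alpha_p(Z)\,H(\bar Z)}{A(X)\,B(Y)}},$$
where $p$ is the position visited by the step.

Take expectations, and apply Lemma 3 to each term with the seeds held fixed. Each position is visited $M$ times, so
$$\frac12\le2M\sum_p\sqrt{\frac{D_p\,|H|}{|A|\,|B|}}\le2M\sqrt{\frac{2L\theta D}{|A|}}.$$
Thus $|A|\le32M^2L\theta D\le128L^3\theta D$. The same argument applies to $-f$. Adding the two bounds gives
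$$|R|\operatorname{Var}_\mu f\le\sum_xR(x)f(x)^2\le256L^3\theta D.\qquad\square$$

*Proof of Corollary 3.* For (a), take $g=\mathbf 1_K$ and $H=\pi\mathbf 1_{F^+}$. The Dirichlet form of the walk with respect to the unnormalised weights $H$ is $D/N_1$, and $N_1\le vL$. A reversible chain watched on a subset is reversible for the restricted weights. Its Dirichlet form at $f$ is the minimum of the original form over extensions of $f$. Applying (5) to a minimising extension gives the gap. Kac's formula bounds the mean return time by $\theta$.

For (b), take $H=e^{\kappa\rho}R$ in (5) and compare with (1). □
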